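# The Space Cost of Relaxed Data Sketches under a Strong Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Concurrent data sketches gain speed by letting a query miss up to $r$ updates. We determine what this costs in memory when the stream is fixed in advance, but a computationally unbounded adversary that sees the coin flips chooses the missed updates. Our lower bounds apply to arbitrary one-pass algorithms and do not weaken as the stream grows.

Counting the distinct elements of a long stream over $[n]$ within $1\pm\varepsilon$ requires $\Omega(\varepsilon^{-2}+r/\varepsilon)$ bits. Given a random hash function, this is tight up to an additive $O(\log\log n)$. Approximating a frequency moment $F_p$ with $p\notin\{1,2\}$ within any constant factor requires $\Omega(r)$ bits. For bounded frequencies, a large universe and a small constant additive error, we classify all continuous statistics of the frequency histogram. Those determined by $F_1$ and $F_2$ take $O(\log r)$ bits, and all others take $\Theta(r)$. Even telling apart small neighbourhoods of two given histograms takes $\Omega(r^{1/4})$ bits if they agree on $F_1$ and $F_2$.

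## 1 Introduction

A *sketch* is a small summary from which one can estimate a statistic of a long stream, such as its number of distinct elements. Rinberg et al. [19] showed how $N$ threads can build one sketch while it is being queried. Each thread collects updates in buffers of size $b$, so a query may miss up to $r=2Nb$ of the updates that precede it. This is called an *$r$-relaxation*. Their distinct counter is part of the Apache DataSketches library, and later designs also trade freshness for throughput [11, 12].

The case for relaxation is that $r$ is tiny compared with the length of the stream. This argument is sound when the missed updates are chosen independently of the sketch's coin flips, because the sketch then simply processes another fixed stream. Rinberg et al. also consider a *strong adversary*, which chooses after seeing the coins. Their $\Theta$ sketch keeps the $k$ smallest hash values. Hiding the $r$ smallest shifts its estimate by a fraction of about $r/k$, however long the stream is. They bound the relative standard error by $\sqrt{1/(k-2)}+r/(k-2)$ when the number of hidden small hashes is fixed in advance, and they evaluate the strong adversary numerically.

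Is the term $r/k$ a flaw of this particular sketch? Other sketches have no such term. A counter estimates the stream length $F_1$, and the AMS sketch [3] estimates the second frequency moment $F_2$. Both give all updates equal weight, so the effect of any $r$ updates vanishes as the stream grows. A distinct counter with this property would make relaxation free on long streams.

We prove that no such distinct counter exists. Moreover, among statistics of bounded frequencies, counters and AMS sketches account for all the exceptions. Table 1 summarises the results. The *profile* of a stream is the histogram of its elements' frequencies.

| Task | Streams over $[n]$, $n$ large | Lower bound | Upper bound |
|---|---|---|---|
| $F_0$ within $1\pm\varepsilon$, $\varepsilon\le1/64$ | $F_0\ge n/2$ | $\Omega(\varepsilon^{-2}+r/\varepsilon)$ | $O(\varepsilon^{-2}+r/\varepsilon+\log\log n)$ |
| $F_p$, $p\notin\{1,2\}$, within any constant factor | frequencies below a large constant, $F_1\ge n/2$ | $\Omega(r)$ | $O(r)$ |
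| Continuous function of $F_1/n$ and $F_2/n$, constant error | bounded frequencies | – | $O(\log r)$ |
| Any other continuous function of the profile, small constant error | bounded frequencies | $\Omega(r)$ | $O(r)$ |
| Separating neighbourhoods of two profiles with equal $F_1,F_2$ | bounded frequencies | $\Omega(r^{1/4})$ | $O(r)$ |

*Table 1: Bits of state under an $r$-relaxation with a strong adversary. Hash functions are not counted.*

The cost arises even without buffering. A strong scheduler that assigns a common stream to $N$ threads forces a distinct counter to use $\Omega(N/\varepsilon)$ bits of shared memory. This holds even if the counter is protected by a lock and every thread has unlimited private memory.

The usual two-party reductions cannot prove such bounds for distinct counting. Two parties holding sets can estimate the size of their union with counters and an AMS sketch, and these tolerate the relaxation once the sets are large. We instead use streams with three or more phases that differ only in correlations among at least three phases.

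The idea is easiest to see with three phases. Let the first two be independent uniformly random sets. A state of $s$ bits may bias the membership of element $i$ by $u_i$ in the first set and by $v_i$ in the second, where $\sum u_i^2$ and $\sum v_i^2$ are $O(s)$. Cancelling either bias could take $\sum|u_i|\approx\sqrt{ns}$ omissions. But if the third set is correlated only with the symmetric difference of the first two, its biases are proportional to $u_iv_i$, and $\sum|u_iv_i|=O(s)$ for every $n$. The adversary can afford to cancel these exactly. Because the cancellation is exact, the attack can be nested inside itself, which yields arbitrarily large gaps.

Earlier work on adversarial streams lets the adversary write the stream. If it sees only the outputs, insertion-only distinct counting takes polylogarithmic space [6]. Sadigurschi et al. [20] study a variant that limits how often such an adversary rewrites the rest of the stream. If it sees the state, even $F_2$ needs linear space [2]. Our adversary sees everything but controls a vanishing fraction of the stream, so these results do not settle our question.

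Closest in spirit is the work of Cohen et al. [10]. They show that union-composable and linear cardinality sketches are, under a suitable encoding, determined by a small pool of keys, and they exploit this through adaptive queries. We assume neither composability nor linearity. In the concurrent setting, intermediate value linearisability [18] carries sequential error bounds over to schedules that are independent of the coins. Our results show that distinct counting admits no such transfer under a strong scheduler.

Our proofs use several known ideas. The coordinate-by-coordinate coupling is Marton's [16], and the conditioning that restores independence follows Bar-Yossef et al. [5]. Acharya et al. [1] derive contamination lower bounds from transportation distance. Mossel [17] showed that functions with low influences cannot exploit correlations beyond pairwise ones, and Canonne et al. [8] applied an invariance principle to communication protocols. Our sketches need not have low influences, and the difficulty is to compensate with a number of omissions that is linear in $s$ and independent of $n$.

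**Main contribution.** We give, to our knowledge, the first space lower bounds that capture the cost of relaxation for arbitrary sketches on arbitrarily long streams. The main technical steps are:

1. an attack that makes pairwise independent phases look fully independent with $O(s)$ expected omissions;
2. a composition rule that amplifies it;
3. a second attack, with $O(s^4)$ omissions, that handles arbitrary pairwise correlations.

The upper bounds adapt standard sketches.

Section 2 defines the model and Section 3 recalls background. Section 4 introduces our notion of indistinguishability, and Section 5 presents the generic attacks. Section 6 derives the space bounds, Section 7 treats shared-memory implementations, and Section 8 concludes.

## 2 Model

A stream is a sequence of *updates*, each naming an element of $[n]$. The *frequency* of an element is the number of updates that name it. For $p\ge0$, $F_p$ is the sum of the $p$th powers of the nonzero frequencies. A *task* specifies the admissible streams and the valid answers for each.

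An *$s$-bit sketch*, $s\ge1$, has at most $2^s$ states. As in [19], its randomness comes from an oracle. The oracle supplies a random string at initialisation, such as a hash function, which may be read for free. It also attaches independent coins to each update and to the query. The next state is an arbitrary function of the current state, the element, the string and the update's coins. The answer is an arbitrary function of the final state, the string and the query's coins. A sketch may depend on $n$, $r$ and the task.

A *strong adversary* sees the stream and all the randomness, and may toss coins of its own. It omits at most $r$ updates, where $r\ge2$. The sketch processes the others and is then queried.

**Definition 1 (resilience).** A sketch is *$r$-resilient* for a task if, for every fixed admissible stream and every strong adversary, its answer is valid for the full stream with probability at least $2/3$.

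The $r$-relaxation of [19] also permits some reordering. Our lower bounds use only omissions. Our upper bounds use sketches that ignore order, so they tolerate reordering too. The linear lower bounds need only an adversary that sees the stream, the initial string and past states. Only Theorem 4 uses the coins of future updates.

## 3 Background: sequential sketches and entropy

**Example: counters and AMS.** Omitting $r$ updates changes a counter by at most $r$. The AMS sketch [3] keeps $O(\varepsilon^{-2})$ sums of the frequencies with independent random signs. With probability $9/10$, their root mean square is $(1\pm\varepsilon)\sqrt{F_2}$. An omission changes each sum by $1$, so $r$ omissions change the root mean square by at most $r$. Relaxation therefore adds only $O(\varepsilon)$ to the relative error once $F_1\ge r/\varepsilon$ or $F_2\ge r^2/\varepsilon^2$, respectively.

**Entropy.** Entropies use natural logarithms. For a distribution $\pi$ and a function $f\ge0$, let
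$$\operatorname{Ent}_\pi(f)=\mathbb E_\pi[f\ln f]-\mathbb E_\pi[f]\ln\mathbb E_\pi[f].$$
This is homogeneous of degree one in $f$. If $x\sim\pi$ and $\Pr[T=\tau\mid x]=f_\tau(x)$, then $I(x;T)=\sum_\tau\operatorname{Ent}_\pi(f_\tau)$.

Suppose that $\pi$ is a product distribution and $f(x)=\prod_jf_j(x_j)$, with $f_j\ge0$ and $\mathbb E_\pi f_j=1$. Additivity of relative entropy and Pinsker's inequality give
$$\sum_j\big(\mathbb E_\pi|f_j-1|\big)^2\le2\operatorname{Ent}_\pi(f).\tag{1}$$

## 4 Indistinguishability for relaxed sketches

A *pattern law* is a distribution $\mu$ on $\{0,1\}^t$. It generates a stream on a set $V\subseteq[n]$ as follows. Each $i\in V$ draws an independent pattern $X_i\sim\mu$. The stream has $t$ *phases*, and phase $j$ lists the set $X^j=\{i:X_{i,j}=1\}$ in increasing order. The frequency of $i$ is the Hamming weight $|X_i|$.

An *$s$-bit chain* on $V$ consists of at most $2^s$ states, a start state $\sigma_0$, and Markov kernels $K_j(\cdot\mid\sigma,U)$ for $j\in[t]$ and $U\subseteq V$. On receiving $U$ in phase $j$, it moves to $\sigma_j\sim K_j(\cdot\mid\sigma_{j-1},U)$. A sketch with a fixed initial string is such a chain.

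An *attack* delivers a subset $\tilde X^j\subseteq X^j$ in phase $j$. It chooses this subset using $X$, the states $\sigma_0,\dots,\sigma_{j-1}$ and its own random bits. Its *cost* is $\sum_j|X^j\setminus\tilde X^j|$.

**Definition 2 (twins).** Pattern laws $\mu$ and $\nu$ are *$c$-twins* if the following holds for all $V$ and $s$ and every $s$-bit chain on $V$. There is an attack under $\mu$ and an attack under $\nu$, each of expected cost at most $cs$, that give $\sigma_t$ the same distribution.

The constant $c$ does not depend on $|V|$. This is why our bounds hold for arbitrarily long streams.

**Lemma 1.** Let $\mu,\nu$ be $c$-twins, and let $I_\mu,I_\nu$ be disjoint sets of answers. Suppose that, with probability at least $19/20$, the $\mu$-stream on $[n]$ is admissible and all its valid answers lie in $I_\mu$. Suppose the same for $\nu$ and $I_\nu$. Then every $r$-resilient $s$-bit sketch has $s\ge r/(10c)$.

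*Proof.* For each initial string, take the two attacks of Definition 2. The answer then has the same distribution under $\mu$ and under $\nu$.

An attack that stops omitting after $r$ omissions is a strong adversary. By Markov's inequality, it differs from the unrestricted attack with probability at most $cs/r$. So the common distribution gives each of $I_\mu$ and $I_\nu$ probability at least $2/3-1/20-cs/r$. The sets are disjoint, hence $cs/r\ge7/60$. ∎

Twins can be combined in two ways. For laws $\mu$ on $\{0,1\}^t$ and $\mu'$ on $\{0,1\}^{t'}$, define the *substitution* $\mu[\mu']$ on $\{0,1\}^{tt'}$ as follows. Draw an outer pattern from $\mu$. Replace each $0$ by $t'$ zeros, and each $1$ by an independent inner pattern from $\mu'$.

**Lemma 2.** Let $\mu,\nu$ be $c$-twins on $\{0,1\}^t$.

(a) For every law $\rho$ on $\{0,1\}^t$ and $\gamma\in[0,1]$, the mixtures $\gamma\mu+(1-\gamma)\rho$ and $\gamma\nu+(1-\gamma)\rho$ are $c$-twins.

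(b) If $\mu',\nu'$ are $c'$-twins on $\{0,1\}^{t'}$, then $\mu[\mu']$ and $\nu[\nu']$ are $(t'c+tc')$-twins.

*Proof.* An attack may use any hidden variable that took part in generating $X$, since it can sample that variable from its conditional distribution given $X$.

(a) Condition on the set $V'$ of elements drawn from the first component, and on the patterns of all other elements. This information has the same distribution in both cases. Given it, the chain is an $s$-bit chain on $V'$, and Definition 2 applies.

(b) Group the phases into $t$ blocks of length $t'$. For a block $j$, a state $\sigma$ and a set $U$, the block's kernels started at $\sigma$ form a chain on $U$. Since $\mu',\nu'$ are twins, there are two *inner attacks* on this chain with a common final distribution. Call it $K^*_j(\cdot\mid\sigma,U)$. The kernels $K^*_j$ form an $s$-bit chain with $t$ phases. Since $\mu,\nu$ are twins, there are two *outer attacks* on it.

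At the start of block $j$, run the outer attack on the outer patterns to obtain a set $U$. For each element that it omits, omit all of that element's updates in this block; there are at most $t'$. Then run the inner attack for $j$, the current state $\sigma$ and $U$.

The inner patterns of block $j$ are independent of the outer patterns and of the run so far. So the block ends in a state distributed as $K_j^*(\cdot\mid\sigma,U)$, at an expected inner cost of at most $c's$. The states at the ends of blocks thus follow the attacked outer chain, and their final distributions agree. The total expected cost is at most $t'cs+tc's$. ∎

## 5 Generic attacks

Section 5.1 bounds what a chain can know about individual elements. Section 5.2 uses this bound to construct twins. Section 5.3 treats laws whose phases have pairwise correlations. We number the elements of $V$ as $1,\dots,|V|$.

### 5.1 An information budget

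**Lemma 3.** Let $\pi$ be a product distribution on $\{0,1\}^t$ with full support, and let $\mu\ge\gamma\pi$ pointwise, with $\gamma>0$. Let the $X_i$ be independent with law $\mu$. Let $T$ take finitely many values and satisfy
$$\Pr[T=\tau\mid X]=\prod_{j=1}^t g_{j,\tau}(X^j),\qquad g_{j,\tau}\ge0.$$
Then there are random variables $G_i$, where $G_i$ includes $X_{<i}$ and is independent of $X_i$, such that the functions $f_{i,\tau}(x)=\Pr[T=\tau\mid G_i,X_i=x]$ satisfy
$$f_{i,\tau}(x)=\prod_{j=1}^t\mathbb E\big[g_{j,\tau}(X^j)\,\big|\,G_i,\ X_{i,j}=x_j\big]\tag{2}$$
and
$$\sum_i\mathbb E\sum_\tau\operatorname{Ent}_\pi(f_{i,\tau})\le H(T)/\gamma.\tag{3}$$
Moreover, given $G_i$, the other patterns are independent of $X_i$.

*Proof.* Write $\mu=\gamma\pi+(1-\gamma)\rho$. Let $Y_i=*$ if $X_i$ is drawn from the component $\pi$, and let $Y_i=X_i$ otherwise. Take $Y$ and $T$ to be independent given $X$. Set $G_i=(X_{<i},Y_{>i})$. The independence claims are immediate.

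Given $G_i$ and $X_i$, the only undetermined entries of $X$ belong to patterns $X_{i'}$ with $i'>i$ and $Y_{i'}=*$. These entries are mutually independent bits. The sets $X^1,\dots,X^t$ are therefore conditionally independent, which proves (2).

Given $X_{<i}$, the variables $Y_{<i}$ are independent of $(X_{\ge i},Y_{\ge i},T)$. So the chain rule gives
$$H(T)\ge I(X;T\mid Y)=\sum_iI(X_i;T\mid X_{<i},Y)=\sum_iI(X_i;T\mid G_i,Y_i).$$
If $Y_i\ne*$, then $X_i$ is determined and contributes nothing. The event $Y_i=*$ has probability $\gamma$ and is independent of $G_i$. On this event $X_i\sim\pi$, and the channel from $X_i$ to $T$ is given by the $f_{i,\tau}$. Hence the $i$th term equals $\gamma\,\mathbb E\sum_\tau\operatorname{Ent}_\pi(f_{i,\tau})$. ∎

### 5.2 Pairwise independent phases

The next lemma is the source of all our linear lower bounds.

**Lemma 4.** Let $\mu$ be a law on $\{0,1\}^t$ with pairwise independent, nonconstant coordinates, and let $\pi$ be the product of its marginals. Suppose that $\mu\ge\gamma\pi$ and $|\mu-\pi|\le\delta\pi$ pointwise, with $\gamma>0$. Then $\mu$ and $\pi$ are $c$-twins for $c=t^23^t\delta/\gamma$.

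*Proof.* We build both attacks phase by phase. In phase $j$, each uses only $X^j$, the past states $T=(\sigma_1,\dots,\sigma_{j-1})$ and fresh random bits. Assume inductively that $T$ has the same distribution under $\mu$ and under $\pi$.

*The attacks.* Let $w=\Pr_\pi[x_j=1]$. Process the elements in order, and let $J_i=(T,\tilde X^j\cap[i-1])$. Assume inductively that $J_i$ has the same distribution in both cases. Define the following function of $J_i$:
$$w_i=\Pr\nolimits_\mu[i\in X^j\mid J_i].$$
Under $\pi$, the corresponding probability is $w$, because $X_{i,j}$ is independent of $J_i$.

If $i\in X^j$, deliver it with probability $\min(w,w_i)/w_i$ under $\mu$, and with probability $\min(w,w_i)/w$ under $\pi$. In both cases, $i$ is delivered with probability $\min(w,w_i)$ given $J_i$. So $J_{i+1}$ has the same distribution in both cases. At the end of the phase, the same holds for $(T,\sigma_j)$. The expected cost of either attack in this phase is at most $\sum_i\mathbb E|w_i-w|$.

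*The cost.* Work under $\mu$. By the form of the attack in earlier phases, $\Pr[T=\tau\mid X]=\prod_{l<j}g_{l,\tau}(X^l)$. Lemma 3 therefore applies, with $H(T)\le ts$. The variable $J_i$ is a function of $T$, $X_{<i}$ and independent random bits. By Jensen's inequality,
$$\mathbb E|w_i-w|\le\mathbb E\big|\Pr[i\in X^j\mid T,G_i]-w\big|=\mathbb E\sum_\tau\big|\mathbb E_{x\sim\mu}[f_{i,\tau}(x)(x_j-w)]\big|.\tag{4}$$

We claim that every product $f(x)=\prod_{l<j}f_l(x_l)$ of nonnegative functions satisfies
$$\big|\mathbb E_\mu[f(x)(x_j-w)]\big|\le3^t\delta\operatorname{Ent}_\pi(f).\tag{5}$$
Both sides are homogeneous, so we may assume that $f_l=1+u_l$ with $\mathbb E_\pi u_l=0$. Put $b_l=\mathbb E_\pi|u_l|\le2$. Expand $f=\sum_{S\subseteq[j-1]}u_S$, where $u_S=\prod_{l\in S}u_l$.

If $|S|\le1$, then $\mathbb E_\mu[u_S(x_j-w)]=0$ by pairwise independence. Otherwise, $S$ contains distinct indices $l,l'$. Since $\mathbb E_\pi[u_S(x_j-w)]=0$ and $|\mu-\pi|\le\delta\pi$,
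$$\big|\mathbb E_\mu[u_S(x_j-w)]\big|\le\delta\prod_{a\in S}b_a\le\delta\,2^{|S|}\,\frac{b_l^2+b_{l'}^2}{2}\le\delta\,2^{|S|}\operatorname{Ent}_\pi(f),$$
where the last step is (1). Summing over $S$ proves (5).

By (2), inequality (5) applies to each $f_{i,\tau}$. Combining (3), (4) and (5) bounds the expected cost of the phase by $3^t\delta ts/\gamma$. There are $t$ phases. ∎

### 5.3 Correlated phases

When two phases are correlated, an AMS sketch detects this and the adversary cannot hide it. We show that the adversary can still hide everything beyond pairwise correlations, at a polynomially higher cost. Only Theorem 4 uses this subsection.

A chain is *$\beta$-stable* if $\|K_j(\cdot\mid\sigma,U)-K_j(\cdot\mid\sigma,U')\|_1\le\beta$ for all $j$ and $\sigma$, whenever $U$ and $U'$ differ in one element.

**Lemma 5.** Let $\pi$ be uniform on $\{0,1\}^t$. Let $\mu,\nu\ge\gamma\pi$ have the same marginal on every set of at most two coordinates. Run a $\beta$-stable $s$-bit chain without omissions. The distributions of $T=(\sigma_1,\dots,\sigma_t)$ under $\mu$ and $\nu$ are at $\ell_1$ distance at most $2^{t+1}\beta ts/\gamma$.

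*Proof.* For $\theta\in[0,1]$, let $\mu_\theta=(1-\theta)\mu+\theta\nu\ge\gamma\pi$, and apply Lemma 3 to $\mu_\theta$. Then
$$\frac{d}{d\theta}\Pr\nolimits_{\mu_\theta}[T=\tau]=\sum_i\mathbb E\sum_x(\nu-\mu)(x)\,f_{i,\tau}(x).$$

Fix $i$ and $G_i$. The $j$th factor in (2) is an average of the kernel $K_j$. Write it as $\bar f_j(\sigma_j\mid\sigma_{j-1})(1+u_j\chi_j)$, where $\chi_j=2x_j-1$, $\bar f_j$ is a Markov kernel, and $u_j=u_j(\sigma_{j-1},\sigma_j)\in[-1,1]$. Let $\bar{\mathbb E}$ denote expectation over the Markov chain with kernels $\bar f_j$. Stability gives $\bar{\mathbb E}\big[|u_j|\,\big|\,\sigma_{<j}\big]\le\beta$.

The sum $\sum_x(\nu-\mu)(x)\prod_{j\in S}\chi_j$ vanishes for $|S|\le2$, and is otherwise at most $2$ in absolute value. If $S$ contains $l<l'<l''$, conditioning on $\sigma_{<l''}$ and applying (1) gives
$$\bar{\mathbb E}\prod_{j\in S}|u_j|\le\beta\,\bar{\mathbb E}|u_lu_{l'}|\le\beta\,\bar{\mathbb E}\,\frac{u_l^2+u_{l'}^2}{2}\le\beta\sum_\tau\operatorname{Ent}_\pi(f_{i,\tau}).$$
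Expanding the product (2) therefore yields
$$\sum_\tau\Big|\sum_x(\nu-\mu)(x)f_{i,\tau}(x)\Big|\le2^{t+1}\beta\sum_\tau\operatorname{Ent}_\pi(f_{i,\tau}).$$
Take expectations, sum over $i$ using (3), and integrate over $\theta$. ∎

Next we show that omissions can make any deterministic transition stable. Scoring an output by the number of changes needed to produce it is the inverse sensitivity method of differential privacy [4]. Working only with subsets of the input is in the spirit of [15]. Here the output is an arbitrary state, and it must actually be produced by a nearby subset.

**Lemma 6.** Let $\varphi$ map the subsets of $V$ to at most $2^s$ states, and let $\beta,\xi\in(0,1)$. There are an integer $k=O(s^2/(\xi^4\beta^2))$, depending only on $s,\beta,\xi$, and distributions $\kappa_U$ on the states, for $U\subseteq V$, such that:

(a) $\|\kappa_U-\kappa_{U'}\|_1\le\beta$ whenever $U$ and $U'$ differ in one element;

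(b) with probability at least $1-3\xi$, a sample from $\kappa_U$ equals $\varphi(U\setminus B)$ for some $B$ with $|B|\le k$.

*Proof.* Set $L=\lceil2s/(\xi\beta^2)\rceil$, $M=\lceil s/\xi^2\rceil$ and $k=\lceil ML/\xi\rceil$. Let $d(U,\sigma)$ be the least $|B|$ with $\varphi(U\setminus B)=\sigma$, or $\infty$ if there is none. Let $\ell(U,\sigma)=\min\{1,d(U,\sigma)/k\}$. For a distribution $\kappa$ on the states, define the convex function
$$\Psi_U(\kappa)=\max_{B\subseteq V}\Big\{\mathbb E_{\sigma\sim\kappa}\,\ell(U\setminus B,\sigma)-|B|/L\Big\}.$$

*$\Psi_U$ changes slowly with $U$.* Let $U'=U\cup\{e\}$ with $e\notin U$. Replacing $B$ by $B\cup\{e\}$ shows that $\Psi_{U'}\ge\Psi_U-1/L$. Adding an element to a set increases $d$ by at most $1$, so $\Psi_{U'}\le\Psi_U+1/k$. Thus
$$|\Psi_{U'}-\Psi_U|\le1/L.\tag{6}$$

*The minimum of $\Psi_U$ is at most $2\xi$.* By the minimax theorem, it suffices to find, for every random set $B$, a state $\sigma$ with $\mathbb E[\ell(U\setminus B,\sigma)-|B|/L]\le2\xi$. Replacing a set larger than $L$ by $\emptyset$ only increases this expression. So assume that $|B|\le L$ always.

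Draw independent copies $B_1,\dots,B_M$ of $B$. By Hoeffding's inequality and a union bound, with probability at least $1-2^se^{-2M\xi^2}>0$ every state $\sigma$ satisfies
$$\mathbb E\,\ell(U\setminus B,\sigma)\le\frac1M\sum_{a=1}^M\ell(U\setminus B_a,\sigma)+\xi.$$
Fix such copies and take $\sigma=\varphi(U\setminus\bigcup_aB_a)$. Each term $\ell(U\setminus B_a,\sigma)$ is at most $ML/k\le\xi$, as required.

*The choice of $\kappa_U$.* Let $\kappa_U$ minimise $\Gamma_U(\kappa)=\Psi_U(\kappa)-(\xi/s)H(\kappa)$. Since $0\le H\le s$, we have $\Psi_U(\kappa_U)\le3\xi$. Taking $B=\emptyset$ gives $\mathbb E_{\sigma\sim\kappa_U}\ell(U,\sigma)\le3\xi$, which implies (b).

Negative entropy is $1$-strongly convex in $\ell_1$, so
$$\Gamma_U(\kappa_{U'})-\Gamma_U(\kappa_U)\ge\frac{\xi}{2s}\|\kappa_U-\kappa_{U'}\|_1^2.$$
Add the same inequality with $U$ and $U'$ exchanged. The entropy terms cancel, and (6) gives $(\xi/s)\|\kappa_U-\kappa_{U'}\|_1^2\le2/L$. This implies (a). ∎

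## 6 Deriving space bounds

Section 6.1 treats distinct counting and Section 6.2 treats frequency moments. Section 6.3 classifies the statistics of bounded frequencies, and Section 6.4 considers telling two profiles apart.

### 6.1 Distinct counting

**Theorem 1.** There is an absolute constant $C$ such that the following holds. Let $0<\varepsilon\le1/64$, $k=\lceil C(\varepsilon^{-2}+r/\varepsilon)\rceil$ and $n\ge2k$. The task is to return $(1\pm\varepsilon)F_0$.

(a) Every $r$-resilient sketch has $\Omega(\varepsilon^{-2}+r/\varepsilon)$ bits, even if admissible streams have $F_0\ge n/2$ and frequencies at most $3$.

(b) There is a mergeable sketch of $O(\varepsilon^{-2}+r/\varepsilon+\log\log n)$ bits that is $r$-resilient on all streams with $F_0\ge k$. Its state depends only on the hash function and the set of elements it has processed.

*Proof of (a).* Let $\delta=32\varepsilon\le1/2$, let $\pi$ be uniform on $\{0,1\}^3$, and let
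$$\mu(x)=\big(1+\delta(-1)^{|x|}\big)/8.$$
The law $\mu$ is pairwise independent with uniform marginals. By Lemma 4 with $\gamma=1/2$, the laws $\mu$ and $\pi$ are $O(\varepsilon)$-twins.

The mean of $F_0$ is $7n/8$ under $\pi$ and $7n/8-4\varepsilon n$ under $\mu$. Its variance is at most $n/4$. Since $n\ge20/\varepsilon^2$, it lies within $\varepsilon n/2$ of its mean with probability at least $19/20$. In that case the stream is admissible, and all valid answers lie within $3\varepsilon n/2$ of the mean. The two ranges are disjoint, so Lemma 1 gives $s=\Omega(r/\varepsilon)$.

The term $\varepsilon^{-2}$ is the known sequential bound [13, 21], and we check that it survives our promise. Deciding whether $x,y\in\{0,1\}^m$ have Hamming distance at least $m/2+\sqrt m$ or at most $m/2-\sqrt m$ takes $\Omega(m)$ bits of public-coin communication [9]. Take $m=\lfloor1/(25\varepsilon^2)\rfloor$. Give each pair $(i,a)\in[m]\times\{0,1\}$ its own group of $w=\lfloor n/(2m)\rfloor$ elements.

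One party streams the groups $(i,x_i)$ and all ungrouped elements, and passes the state to the other party, which streams the groups $(i,y_i)$. Then $F_0=n-mw+w\cdot\operatorname{dist}(x,y)\ge n/2$. The two cases differ in $F_0$ by at least $2w\sqrt m>2\varepsilon n$, so $s=\Omega(m)$. ∎

*Proof of (b).* We store registers as offsets from a common base, as in [7, 14]. Each element is hashed to a uniform bucket in $[k]$ and to an independent level. The level is a positive integer that exceeds $b$ with probability $2^{-b}$. Let $R_z$ be the largest level seen in bucket $z$, or $0$ if there is none. Define
$$S_b=|\{z:R_z>b\}|,\qquad W_b=\sum_z(R_z-b)_+=\sum_{b'\ge b}S_{b'},$$
and let $b^*$ be the least $b\ge0$ with $W_b\le k/2$.

The state consists of $b^*$ and the offsets $(R_z-b^*)_+$ in unary. It is replaced by an absorbing failure state if $b^*>\log_2n+8$. This takes $O(k+\log\log n)$ bits. The base $b^*$ never decreases as elements are added, so the stored values $\max(R_z,b^*)$ suffice for updates and merges.

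Let $\psi_b(x)=1-(1-2^{-b}/k)^x$. A query returns $\psi_{b^*}^{-1}(S_{b^*}/k)$.

Fix a stream with $F=F_0\ge k$. Let $S_b,W_b$ refer to the full stream, so that $\mathbb ES_b=k\psi_b(F)$. Put $b_0=\lfloor\log_2(F/k)\rfloor$ and $b_1=b_0+8$. Then
$$\mathbb ES_{b_0}\ge(1-1/e)k>0.63k,\qquad\mathbb EW_{b_1}\le2F2^{-b_1}<k/64.$$
The indicators of the events $R_z>b$ are negatively correlated, so $\operatorname{Var}S_b\le k$. By the inequalities of Markov and Chebyshev, with probability at least $1-1/32-9/100>2/3$,
$$W_{b_1}\le k/2\qquad\text{and}\qquad|S_b-k\psi_b(F)|\le10\sqrt k\quad\text{for }b_0\le b\le b_1.$$

Assume this event, and let primes denote values after any $r$ omissions. Then $S_b-r\le S'_b\le S_b$ for every $b$. Choose $C$ so that $E=10\sqrt k+r\le\varepsilon k/640$. We have $S'_{b_0}>k/2$ and $W'_{b_1}\le k/2$, so the base $b$ used by the query satisfies $b_0<b\le b_1$.

The number $S'_b/k$ is at most $1/2$ and is within $E/k$ of $\psi_b(F)$. On $[0,0.6]$, the derivative of $\psi_b^{-1}$ is at most $2.5\cdot2^bk\le640F$. The error is therefore at most $640FE/k\le\varepsilon F$. ∎

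### 6.2 Frequency moments

Settling for a coarse estimate does not remove the linear dependence on $r$.

**Theorem 2.** For every real $p\ge0$ with $p\notin\{1,2\}$ and every $\alpha>1$, there are constants $D,n_0$ and $c>0$ such that the following holds for all $n\ge n_0$ and all $r$. Every $r$-resilient sketch that approximates $F_p$ within a factor $\alpha$ has at least $cr$ bits. This holds even if admissible streams have $F_1\ge n/2$ and frequencies at most $D$.

*Proof.* Let $q\ge4$, and let $\pi$ be the law of $q$ independent bits of mean $1/q$. Let $\lambda$ be the law on $\{0,1\}^q$ that returns:

- a uniformly random unit vector with probability $1-1/q$;
- the all-ones vector with probability $1/q^2$;
- the zero vector otherwise.

Under $\lambda$, each bit has mean $1/q$ and each product of two distinct bits has mean $1/q^2$. So $\omega=(1-1/q)\lambda+\pi/q$ is pairwise independent, has the marginals of $\pi$, and satisfies $\omega\ge\pi/q$. By Lemma 4, $\omega$ and $\pi$ are twins.

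Set $\mu_1=\omega$, $\nu_1=\pi$, $\mu_{h+1}=\omega[\mu_h]$ and $\nu_{h+1}=\pi[\nu_h]$. By Lemma 2(b), $\mu_h$ and $\nu_h$ are twins, with a constant depending only on $q$ and $h$.

Let $Z_\mu$ and $Z_\nu$ be the frequency of an element under these laws. Both are at most $D=q^h$. Each is the size of generation $h$ in a branching process with offspring mean $1$ and offspring variance $1-1/q$. So each has mean $1$ and second moment at most $1+h$. With the convention $0^0=0$, we show that their $p$th moments can differ by an arbitrarily large factor.

*Case $p>2$.* Take $h=1$. Then $\mathbb EZ_\mu^p\ge\frac34q^{p-2}$, which is unbounded in $q$. On the other hand, $\mathbb Ee^{Z_\nu}\le e^{e-1}$, so $\mathbb EZ_\nu^p$ is bounded.

*Case $p<2$.* We have $\Pr[Z_\mu=1]\ge(1-2/q)^h$. Hölder's inequality gives
$$\mathbb E[Z_\mu^p;\,Z_\mu\ne1]\le(1+h)^{p/2}\Pr[Z_\mu\ne1]^{1-p/2}.$$
Hence $\mathbb EZ_\mu^p\to1$ as $q\to\infty$ with $h$ fixed.

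Let $v_h=\Pr[Z_\nu>0]$ at depth $h$, with $v_0=1$. By the Bonferroni inequalities,
$$v_{h+1}=1-(1-v_h/q)^q\le v_h-\tfrac38v_h^2+\tfrac16v_h^3\le v_h-\tfrac15v_h^2.$$
Thus $1/v_{h+1}\ge1/v_h+1/5$, and $v_h\le5/h$ for every $q\ge4$. Since $\mathbb E[Z_\nu\mid Z_\nu>0]=1/v_h$, Jensen's inequality gives
$$\mathbb EZ_\nu^p\le v_h^{1-p}\quad\text{if }p<1,\qquad\qquad\mathbb EZ_\nu^p\ge v_h^{1-p}\quad\text{if }p>1.$$
As $h$ grows, these bounds tend to $0$ and $\infty$ respectively, uniformly in $q$.

In either case, choose $h$ and then $q$ so that the two moments differ by a factor greater than $4\alpha^2$. For large $n$, with probability at least $19/20$, both $F_1$ and $F_p$ are within a factor $2$ of their means. The stream is then admissible, and the two ranges of valid answers are disjoint. Lemma 1 completes the proof. ∎

### 6.3 A dichotomy for frequency statistics

Fix $D$, and call a stream admissible if its frequencies are at most $D$. Its *profile* is $P=(P_0,\dots,P_D)$, where $P_a$ is the fraction of $[n]$ with frequency $a$. Profiles lie in the probability simplex $\Delta_D$. Let $m_1(P)=\sum_aaP_a$ and $m_2(P)=\sum_aa^2P_a$. For a stream's profile, these are $F_1/n$ and $F_2/n$.

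For a vector $P$ indexed by $\{0,\dots,D\}$, define $\bar P(x)=P_{|x|}/\binom D{|x|}$ on $\{0,1\}^D$. If $P\in\Delta_D$, then $\bar P$ is a pattern law, and the profile of its stream converges to $P$ in probability as $n\to\infty$. For $j\ne l$,
$$\mathbb E_{\bar P}[x_j]=\frac{m_1(P)}{D},\qquad\mathbb E_{\bar P}[x_jx_l]=\frac{m_2(P)-m_1(P)}{D(D-1)}.\tag{7}$$

**Theorem 3.** Let $\Phi:\Delta_D\to\mathbb R$ be continuous. The task is to estimate $\Phi$ of the stream's profile within $\pm\varepsilon$. The constants below depend only on $D$, $\Phi$ and $\varepsilon$.

(a) If $\Phi(P)$ is determined by $m_1(P)$ and $m_2(P)$, then for every $\varepsilon>0$ and all $n\ge Cr^2$ there is an $r$-resilient sketch of $O(\log r)$ bits.

(b) Otherwise, for every sufficiently small $\varepsilon>0$ and all $n\ge Cr$, the smallest $r$-resilient sketch has $\Theta(r)$ bits.

*Proof. Upper bounds.* Let the initial string select a uniformly random set of $k$ elements of $[n]$, and ignore all others. For any $\eta>0$, once $k$ exceeds a suitable constant, the profile of this sample is within $\ell_1$ distance $\eta$ of the true profile with probability at least $9/10$.

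For (b), take $k=Cr$ and count each sampled element exactly. Omissions move the sample's profile by at most $2r/k=2/C$. As $\Phi$ is uniformly continuous, evaluating it at the observed profile suffices for large $C$.

For (a), take $k=Cr^2$. Run a counter and an AMS sketch of relative error $\eta$ on the sampled elements. This stores a constant number of integers of magnitude at most $Dk$. By Section 3, with probability at least $9/10$, it gives the sample's $m_1$ within $r/k$ and its $\sqrt{m_2}$ within $\eta D+r/\sqrt k$, whichever updates are omitted. So both moments of the true profile can be estimated to any constant accuracy with probability at least $4/5$.

Return $\Phi$ of a profile whose moments are closest to the estimates. By compactness, two profiles with sufficiently close moments have values of $\Phi$ within $\varepsilon$.

*Lower bound in (b).* Take $P,Q$ with equal $m_1$, equal $m_2$ and $\Phi(P)\ne\Phi(Q)$. Let $B$ be the binomial distribution with parameters $D$ and $1/2$, so that $\pi=\bar B$ is uniform. Mix a small amount of $B$ into both $P$ and $Q$. By continuity, we may thus assume that $P,Q\ge\gamma B$ for some $\gamma\in(0,1)$.

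Choose an integer $L$ large enough that
$$\mu=\pi+\frac{\bar Q-\bar P}{\gamma L}\ge\frac\pi2.$$
By (7), $\mu$ is pairwise independent with uniform marginals. So $\mu$ and $\pi$ are twins by Lemma 4.

Divide the segment from $P$ to $Q$ into $L$ equal steps. Some step, from $P'$ to $Q'=P'+(Q-P)/L$, has $\Phi(P')\ne\Phi(Q')$. Since $P'\ge\gamma B$, there is a law $\rho$ with
$$\bar P'=\gamma\pi+(1-\gamma)\rho,\qquad\bar Q'=\gamma\mu+(1-\gamma)\rho.$$
These are twins by Lemma 2(a).

Let $\varepsilon<|\Phi(P')-\Phi(Q')|/4$. For large $n$, with probability at least $19/20$, the valid answers for their streams lie within $2\varepsilon$ of $\Phi(P')$ and $\Phi(Q')$ respectively. Lemma 1 gives $s=\Omega(r)$. ∎

For example, the average of $g(\text{frequency})$ over $[n]$ falls under (a) exactly when $g$ agrees on $\{0,\dots,D\}$ with a polynomial of degree at most two. For $D\ge3$, case (b) includes the fraction of elements seen exactly once and the entropy sum $g(a)=a\ln a$.

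The sampling sketch in (b) estimates the whole profile. It therefore gives all three $O(r)$ upper bounds in Table 1. For the row on $F_p$, note that $F_1\ge n/2$ implies $F_p\ge n/(2D)$.

### 6.4 Telling two profiles apart

Theorem 3 leaves room for a small sketch that learns something coarse about the profile beyond $m_1$ and $m_2$. The next theorem excludes this for sketches of $o(r^{1/4})$ bits.

**Theorem 4.** Let $P\ne Q$ in $\Delta_D$ have equal $m_1$ and equal $m_2$, and let $0<\eta<\|P-Q\|_1/2$. The task is to decide whether the profile is within $\ell_1$ distance $\eta$ of $P$ or of $Q$, given that one of these holds. For all $n\ge n_0$, every $r$-resilient sketch has $\Omega(r^{1/4})$ bits. The constants depend only on $D$ and $\eta$.

*Proof.* Let $t=D$ and $\gamma=\eta/4$, and let $\pi$ be uniform on $\{0,1\}^t$. Set $\mu=(1-\gamma)\bar P+\gamma\pi$ and $\nu=(1-\gamma)\bar Q+\gamma\pi$. By (7), these laws satisfy the hypotheses of Lemma 5. For large $n$, with probability at least $19/20$, their streams have profiles within $\eta$ of $P$ and of $Q$ respectively.

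Draw coins in advance for every pair of a phase and an element, and attach them to the corresponding update if it occurs. Fix these coins, the query's coins and the initial string. Phase $j$ of an $s$-bit sketch is then a deterministic map $\varphi_j(\sigma,U)$. Apply Lemma 6 to every $\varphi_j(\sigma,\cdot)$ with
$$\xi=\frac1{60t},\qquad\beta=\frac{\gamma}{10\cdot2^{t+1}ts}.$$
This gives a $\beta$-stable chain, with $k=O(s^4)$.

Suppose that $r\ge tk$. In each phase, the adversary samples the next state of the stable chain and omits at most $k$ updates so that the sketch reaches that state. If this is impossible, it gives up and omits nothing further. By Lemma 6(b), it gives up with probability at most $3t\xi=1/20$.

Now average over the fixed randomness, and apply the sketch's query to the stable chain's final state. By resilience, the answer is "$P$" with probability at least $2/3-1/10$ under $\mu$, and at most $1/3+1/10$ under $\nu$. These probabilities differ by at least $2/15$. By Lemma 5 they differ by at most $1/10$, a contradiction. Hence $r<tk=O(s^4)$. ∎

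If $P$ and $Q$ instead differ in $m_1$ or $m_2$, the sketch of Theorem 3(a) tells them apart with $O(\log r)$ bits, for small $\eta$ and $n\ge Cr^2$.

## 7 Shared-memory implementations

We now drop the relaxed specification and consider arbitrary implementations. There are $N\ge6$ threads with $s$ bits of shared memory, accessed by any atomic primitives. Each thread has unlimited private memory and can read the initial random string. A strong scheduler hands the elements of a fixed stream, in order, to idle threads of its choice, and decides who takes each step. A query is invoked after the last element has been handed out.

The only progress condition is that an operation running alone terminates if no other pending operation has taken a step. Both lock-based and obstruction-free implementations satisfy it.

**Corollary 1.** Let $0<\varepsilon\le1/64$ and $n\ge C(\varepsilon^{-2}+N/\varepsilon)$, for a sufficiently large constant $C$. Suppose that the query returns $(1\pm\varepsilon)F_0$ with probability at least $2/3$, for every stream with $F_0\ge n/2$ and every strong scheduler. Then $s=\Omega(\varepsilon^{-2}+N/\varepsilon)$. Conversely, $O(\varepsilon^{-2}+N/\varepsilon+\log\log n)$ shared bits suffice.

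*Proof.* The streams in the proof of Theorem 1(a) have at most three phases. Let thread $j$ execute the delivered updates of phase $j$, running alone, and let thread $4$ execute the query. To omit an update, hand it to an unused thread and let that thread take no step until the query returns. This allows $r=N-4$ omissions.

Each of the first four threads starts from its initial private state. The contents of shared memory at the ends of the phases therefore form an $s$-bit chain. The answer depends only on the last of these, the initial string and the coins of thread $4$. The proofs of Lemma 1 and Theorem 1(a) use nothing else about the sketch, so the lower bound follows.

For the upper bound, protect the sketch of Theorem 1(b), with $r=N$, by a test-and-set lock. The query misses only pending updates, and there are fewer than $N$ of them. ∎

## 8 Conclusions

Against a strong adversary, a long stream does not make relaxation harmless. Distinct counting pays $\Theta(r/\varepsilon)$ bits for it, so the term $r/k$ in the analysis of the concurrent $\Theta$ sketch reflects a cost that every sketch incurs. Among continuous statistics of bounded frequencies, only functions of $F_1$ and $F_2$ can be estimated to every constant accuracy with $o(r)$ bits.

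Three questions remain open. Theorem 4 leaves a gap between $r^{1/4}$ and $r$, which would close if all full-support laws with equal pairwise marginals were twins. The constant in Theorem 2 deteriorates quickly with $\alpha$, and we have not determined the right dependence. Finally, our attacks are not computationally efficient, so cryptographic assumptions might allow smaller sketches against efficient schedulers.
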